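# Minimization of SONET ADMs without the ring

Claude

*Autonomous unpublished manuscript*

**Abstract**

The approximation ratios below $\frac32$ that are known for minimizing the number of SONET add-drop multiplexers (ADMs) in rings rely on the geometry of the ring. We ask whether this geometry is needed in order to get below $\frac32$, and show that it is not. For every fixed $\varepsilon>0$, one local-search algorithm is a $(\frac75+\varepsilon)$-approximation on all undirected networks. This holds for the *arc version*, where the routes are given, and for the *chord version*, where the algorithm chooses them. The previous bound for arbitrary networks with given routes was $\frac32+\varepsilon$. The algorithm does not minimize the true cost, but gives a discount to lightpaths that share no ADM. We also show that the constant $\frac75$ is tight for this algorithm.

## 1 Introduction

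In an optical network with Wavelength Division Multiplexing, each request is served by a lightpath, which consists of a route and a wavelength. Lightpaths of the same wavelength must not share a link. Every lightpath needs an ADM at each of its two endpoints, and one ADM can serve at most two lightpaths, which must have the same wavelength and end at its node. The goal is to use as few ADMs as possible.

The input is an undirected network and a set $E$ of $m$ requests, each with two distinct endpoints. Different requests may have the same endpoints. We denote the optimal cost by $\mathrm{OPT}$. The problem has two versions, and we keep the names that they have on rings.

**The arc version.** Here the route of each request is part of the input. The problem is NP-hard already on rings [13]. For rings, Călinescu and Wan [3] gave a $\frac32$-approximation. This was improved to $\frac{10}7+\varepsilon$ by Shalom and Zaks [17], to $\frac{98}{69}$ by Epstein and Levin [7], and to $\frac{47}{34}+\varepsilon$ by Epstein, Levin and Menahem [8].

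For arbitrary networks, Eilam, Moran and Zaks [5] obtained the ratio $\frac85$, and Călinescu, Frieder and Wan [2] obtained $\frac32+\varepsilon$. Flammini, Shalom and Zaks [10] improved the dependence of the running time on $\varepsilon$. To our knowledge, the constant $\frac32$ has not been improved. Flammini, Monaco, Moscardelli, Shalom and Zaks [9] studied improvement steps made by coalitions of at most $k$ lightpaths under egalitarian cost sharing. They showed that the resulting ratio lies between $\frac32$ and $\frac32+\frac1k$, and proposed looking for other local-search rules.

**The chord version.** Here the algorithm chooses the routes as well. On rings, the ratio $\frac32$ of [3] was improved to $\frac{10}7$ in [6] and to $\frac75+\varepsilon$ in [8]. The last paper leaves open whether local search is useful for this version. We know of no earlier guarantee for the chord version on arbitrary networks.

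**Our results.** Both algorithms of [8] depend on the ring. The first pays for ADMs according to the distance that the arcs travel around it. The second removes one link and solves the problem on the remaining path. This raises the question of how much of these guarantees remains when nothing is known about the network.

We show that the ratio $\frac75+\varepsilon$ remains, in both versions. For every fixed $\varepsilon>0$, our algorithm runs in deterministic polynomial time and uses at most $\mathrm{OPT}+(\frac25+\varepsilon)m$ ADMs. In fact, it obtains at least a fraction $\frac35-\varepsilon$ of the largest possible number of shared ADMs. On rings this equals the chord ratio of [8], now attained by local search alone, and it does not improve the arc ratio of [8].

Section 2 presents the algorithm for the arc version, its analysis, and a tight example. Section 3 treats the chord version.

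## 2 An algorithm for the arc version

### 2.1 Preliminaries

A *chain* is a sequence $v_0,e_1,v_1,\dots,e_\ell,v_\ell$, where $e_1,\dots,e_\ell$ are distinct requests and $e_i$ has endpoints $v_{i-1}$ and $v_i$. A *cycle* is such a sequence with $v_\ell=v_0$, read cyclically. Nodes may repeat. Chains and cycles are called *components*, and we also regard them as sets of requests. A component is *valid* if its routes are pairwise link-disjoint.

Consecutive requests of a component meet at a *joint*, where they share an ADM. Let $\sigma(C)$ be the number of joints of $C$. It is $|C|-1$ for a chain and $|C|$ for a cycle. The shared ADMs of a wavelength assignment partition $E$ into valid components. Conversely, every component of such a partition can receive a wavelength of its own. We therefore define a *solution* to be a partition $\mathcal A$ of $E$ into valid components. Its cost is $2m-\sigma(\mathcal A)$, where $\sigma(\mathcal A)$ is its total number of joints. Let $\sigma^*$ be the maximum number of joints in a solution. Then $\sigma^*\le m$ and $\mathrm{OPT}=2m-\sigma^*\ge m$.

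An *interval* of a component is a nonempty set of consecutive requests, possibly the whole component. We use only two properties of valid components.

- **(P1)** Every single request is a valid chain, and every proper interval of a valid component is a valid chain.
- **(P2)** For every constant $L$, the validity of a component with at most $L$ requests can be tested in polynomial time.

Both are immediate in the arc version. For a function $f$ on the requests and a set $S$, we write $f(S)=\sum_{e\in S}f(e)$.

### 2.2 The new algorithm

Consider a solution that consists of chains of two requests. Suppose that we insert a valid chain of $\ell$ requests, taken from $\ell$ different pairs. This creates $\ell-1$ joints and destroys $\ell$, so ordinary local search rejects the step. We make it accept such steps by lowering the price of the requests that are left alone.

Searching with a modified objective is known as non-oblivious local search [12], and Berman [1] applied it to set packing. Duh and Fürer [4] give singletons a special role in local search for set cover, although they penalize them whereas we favor them. Constant-size exchanges were analyzed for set packing by Hurkens and Schrijver [11], whose algorithm is a preprocessing step in [17, 8].

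**Statement of the algorithm.** The *price* of a component is

$$
3\ \text{ for a chain of one request},\qquad 4\ \text{ for a longer chain},\qquad 0\ \text{ for a cycle}.
$$

The price of a solution is the sum of the prices of its components. Given $0<\varepsilon\le1$, let

$$
L=\lceil 2/\varepsilon\rceil,\qquad R=28L^2,\qquad t=2L^R .
$$

A *move* deletes a set $X$ of at most $t$ requests from the current solution. What remains of each affected component falls into chains, which are valid by (P1). The move then adds a partition of $X$ into valid components of at most $L$ requests each.

Algorithm DISCOUNT starts with $m$ chains of one request. It performs moves that decrease the price until no such move exists.

The price is a nonnegative integer and is initially $3m$, so there are at most $3m$ moves. By (P2), an improving move can be found by enumeration in polynomial time.

**Notations.** Let $\mathcal A$ be the output. Its components have at most $L$ requests. Obtain a solution $\mathcal O$ from an optimal solution by cutting each component with $\ell>L$ requests into $\lceil \ell/L\rceil$ chains of at most $L$ requests. A chain loses at most $(\ell-1)/L$ of its $\ell-1$ joints, and a cycle loses at most $2\ell/L$ of its $\ell$ joints. Hence

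$$
\sigma(\mathcal O)\ge(1-2/L)\,\sigma^* . \tag{1}
$$

Let $A(e)$ and $B(e)$ be the components of $\mathcal A$ and of $\mathcal O$ that contain $e$. A request $e$ is a *single* if $|A(e)|=1$. It is an *end* if it is the first or last request of a longer chain of $\mathcal A$. Otherwise it is *inner*. These three terms always refer to $\mathcal A$, even when we examine a component of $\mathcal O$.

For a component $C$ and $T\subseteq C$, let $\pi_C(T)$ be the total price of the components left when $C\setminus T$ is deleted from $C$. For $X\subseteq E$, define

$$
G(X)=\sum_{A\in\mathcal A}\bigl(\pi_A(A\setminus X)-\pi_A(A)\bigr),\qquad F(X)=\sum_{B\in\mathcal O}\pi_B(B\cap X).
$$

One possible move deletes $X$ and arranges it as it is arranged in $\mathcal O$. This changes the price by $G(X)+F(X)$. Therefore

$$
G(X)+F(X)\ge0\qquad\text{whenever }|X|\le t. \tag{2}
$$

**Analysis.** We first extend (2) to exchanges that use a request several times. The proof is the standard uncrossing argument for submodular functions [14]. A related comparison of a graph with its covers appears in Ruozzi [16].

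**Lemma 1** *Let $\mathcal S$ and $\mathcal W$ be finite lists of subsets of $E$ that together involve at most $t$ distinct requests. If every request occurs in equally many members of the two lists, then $\sum_{S\in\mathcal S}G(S)+\sum_{W\in\mathcal W}F(W)\ge0$.*

**Proof.** For $T\subseteq C$, let $j(T)$ count the joints of $C$ whose two requests lie in $T$. Let $i(T)$ count the requests that take part in two such joints. Then

$$
\pi_C(T)=3|T|-2j(T)-i(T).
$$

Indeed, the right-hand side is $3$ on one request, $3\ell-2(\ell-1)-(\ell-2)=4$ on a chain of $\ell\ge2$ requests, and $0$ on a cycle. Both $j$ and $i$ are sums of indicators that $T$ contains a fixed set, so they are supermodular. Hence $\pi_C$ is submodular, and so are $F$ and $G$. Also, $F(\emptyset)=G(\emptyset)=0$.

While one of the lists contains two incomparable sets, replace them by their union and their intersection. This preserves the number $\mu(e)$ of occurrences of each request in the list, and does not increase the sum in the statement. The process stops, since the sum of the squared sizes increases. At the end, the nonempty members of each list are the nonempty sets $X_h=\{e:\mu(e)\ge h\}$, $h\ge1$. Summing (2) over these sets proves the claim. ■

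We next assign two numbers to each request. Informally, $y_k(e)$ is the price of releasing $e$ from $\mathcal A$, and $z_k(e)$ is the price of placing it as in $\mathcal O$, when $k$ further levels of exchanges are allowed. They are given by the min-sum recurrences familiar from message passing. Let $y_0(e)=G(\{e\})$ and $z_0(e)=F(\{e\})=3$, and let

$$
\begin{aligned}
y_{k+1}(e)&=\min\{\,G(S)+z_k(S\setminus\{e\}) : e\in S\subseteq A(e)\,\},\\
z_{k+1}(e)&=\min\{\,F(W)+y_k(W\setminus\{e\}) : e\in W\subseteq B(e)\,\}.
\end{aligned}
$$

These numbers are integers. The choice $S=W=\{e\}$ gives $y_1\le y_0$ and $z_1\le z_0$. By induction, both sequences are non-increasing in $k$. Note that $y_0=-3$ for a single, $y_0\le0$ for an end, and $y_0\le4$ for an inner request.

**Lemma 2** *For all $k\le R$ and $e\in E$, we have $y_k(e)+z_k(e)\ge0$. Moreover, there is a $k<R$ such that the pair $(y_k(e),z_k(e))$ differs from $(y_{k+1}(e),z_{k+1}(e))$ for at most $\sigma(\mathcal A)/(2L^2)$ requests $e$.*

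**Proof.** By induction on $k$, each of $y_k(e)$ and $z_k(e)$ can be written as $\sum_{S\in\mathcal S}G(S)+\sum_{W\in\mathcal W}F(W)$, where the lists have the following properties. They involve at most $L^k$ requests. Every request other than $e$ occurs equally often in both lists. The request $e$ has one extra occurrence, which is in $\mathcal S$ for $y_k(e)$ and in $\mathcal W$ for $z_k(e)$.

This is clear for $k=0$. For the induction step, take the minimizing set together with the lists of its members other than $e$. These involve at most $1+(L-1)L^k\le L^{k+1}$ requests. The first claim now follows by applying Lemma 1 to the combined lists of $y_k(e)$ and $z_k(e)$.

The sum $y_0+z_0$ is $0$ for a single and at most $7$ for any other request. Thus, during the first $R$ steps, the pair of a single never changes, and every other pair changes at most seven times. At most $2\sigma(\mathcal A)$ requests are not singles. Hence some step has at most $14\sigma(\mathcal A)/R=\sigma(\mathcal A)/(2L^2)$ changes. ■

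Fix such a $k$, and write $y=y_k$, $z=z_k$ and $d=y+z$. We have

$$
d\ge0,\qquad -3\le y\le4,\qquad -4\le z\le3 .
$$

A single has $y=-3$ and $d=0$. An end has $y\le0$ and $d\le3$.

A component of $\mathcal A$ or of $\mathcal O$ is *stable* if none of its requests changes its pair from $k$ to $k+1$. For stable $A\in\mathcal A$ and stable $B\in\mathcal O$, the recurrences give

$$
G(S)+z(S)\ge d(e)\qquad\text{for } e\in S\subseteq A, \tag{3}
$$

$$
F(W)+y(W)\ge d(e)\qquad\text{for } e\in W\subseteq B. \tag{4}
$$

**Charges.** An inner request is *firm* if $d\ge4$, and *loose* otherwise. An end is *special* if $y=-1$ and $d=0$. The charge of a request is the integer

$$
p(e)=\begin{cases}
-6 & \text{if $e$ is a single},\\
0 & \text{if $e$ is a special end},\\
2\left\lfloor (4-z(e))/2\right\rfloor & \text{if $e$ is loose},\\
y(e) & \text{if $e$ is firm, or an end that is not special}.
\end{cases}
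$$

All charges lie in $[-6,8]$, and the charge of an end is at most $0$. The charge of a loose request is even, and equals $3-z(e)$ or $4-z(e)$.

For a request that is not a single, let $r(e)=p(e)-y(e)$. Then $r=1$ for special ends, $r=0$ for other ends and for firm requests, and $r\in\{3-d,\,4-d\}$ for loose requests. Consequently,

$$
r\ge0,\qquad\text{and}\qquad d(e)+r(e)\ge3\ \text{ for every inner request } e. \tag{5}
$$

We bound the total charge from above using $\mathcal A$, and from below using $\mathcal O$.

**Lemma 3** *Every stable $A\in\mathcal A$ satisfies $p(A)+6|A|\le10\,\sigma(A)$.*

**Proof.** Let $\ell=|A|$. We must show that $p(A)\le4\ell$ for a cycle and $p(A)\le4\ell-10$ for a chain. This is clear for $\ell=1$, so let $\ell\ge2$.

Suppose first that $A$ has $a\ge1$ firm requests. Partition its inner requests into consecutive intervals $S_1,\dots,S_a$, each containing exactly one firm request. Let $e_i$ be the firm request of $S_i$. By (3),

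$$
p(S_i)\le y(e_i)+\sum_{f\in S_i\setminus\{e_i\}}(4-z(f))\le G(S_i)+4(|S_i|-1).
$$

If $A$ is a cycle, then deleting $S_i$ leaves at most one chain. Hence $G(S_i)\le4$ and $p(A)\le4\ell$.

If $A$ is a chain, then deleting $S_i$ leaves two chains, so $G(S_i)\le4+4-4$. The chain to the left of $S_1$ and the chain to the right of $S_a$ have price $3$, and thus $\sum_iG(S_i)\le4a-2$. The inner requests therefore have total charge at most $4(\ell-2)-2=4\ell-10$. The charges of the two ends are nonpositive.

Suppose now that $A$ has no firm request. If $A$ is a cycle, then (3) with $S=A$ gives $z(A)\ge0$, so $p(A)\le4\ell-z(A)\le4\ell$. If $A$ is a chain, let $e$ and $f$ be its ends, with $d(e)\le d(f)$. Since $G(A)=-4$, inequality (3) gives $z(A)\ge4+d(f)$. Hence

$$
\begin{aligned}
p(A)&\le4(\ell-2)-z(A)+d(e)+d(f)+r(e)+r(f)\\
&\le4\ell-12+d(e)+r(e)+r(f).
\end{aligned}
$$

If one of the ends is special, then $d(e)=0$ and the claim follows. Otherwise $r(e)=r(f)=0$, and the claim follows unless $d(e)=d(f)=3$. In this last case $y(e)=y(f)=0$, so all charges in $A$ are even. The bound $p(A)\le4\ell-9$ then implies $p(A)\le4\ell-10$. ■

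**Lemma 4** *Every stable $B\in\mathcal O$ satisfies $p(B)+6|B|\ge6\,\sigma(B)$.*

**Proof.** We must show that $p(B)\ge0$ for a cycle and $p(B)\ge-6$ for a chain. An interval has price at most $4$, so (4) gives

$$
y(W)\ge d(e)-4\qquad\text{for every interval $W$ of $B$ and every } e\in W. \tag{6}
$$

Consider an interval $s,I,s'$ of $B$, where $s$ and $s'$ are distinct singles and $I$ contains no single. We claim that

$$
p(I)\ge6. \tag{7}
$$

By (6), we have $y(I)\ge2+d(e)$ for every $e$ in this interval. In particular $y(I)>0$, so $I$ contains an inner request. For every inner $e\in I$, (5) yields

$$
p(I)=y(I)+r(I)\ge2+d(e)+r(e)\ge5.
$$

Assume that $p(I)=5$. Then equality holds throughout, so every inner $e\in I$ is loose and satisfies

$$
y(I)=2+d(e),\qquad r(e)=3-d(e),\qquad r=0\ \text{ on } I\setminus\{e\}. \tag{8}
$$

Fix an inner $e\in I$. Since $p(I)$ is odd and loose requests have even charges, $I$ contains an end of odd charge. By symmetry, we may assume that such an end lies between $e$ and $s'$. Let $f$ be the one closest to $s'$, and let $J$ be the set of requests strictly between $f$ and $s'$. By (8), we have $y(f)=p(f)\le-1$, and $y(J)=p(J)$ is even.

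Apply (6) to $e$ and the interval from $s$ to $f$. This gives $y(I)-3-y(J)\ge d(e)-4$, and so $y(J)\le3$ by (8). By parity, $y(J)\le2$.

The interval $W$ from $f$ to $s'$ therefore has $y(W)\le-1+2-3=-2$. By (6), all its requests have $d\le2$. By (8), an inner request of $J$ would have $r=0$ and hence $d=3$. Thus $J$ contains only ends, and $y(J)\le0$. It follows that

$$
d(f)-4\le y(W)\le y(f)-3\le-4.
$$

Hence $d(f)=0$ and $y(f)=-1$. So $f$ is special and $r(f)=1$, contradicting (8). This proves (7).

Now let $B$ be a cycle. Since $F(B)=0$, inequality (4) gives $y(B)\ge d(e)$ for all $e\in B$. If $B$ has no single, then $p(B)\ge y(B)\ge0$. If it has $j\ge2$ singles, then (7) applies to the $j$ gaps between them, and again $p(B)\ge0$. If it has exactly one single, let $I$ be the rest of $B$. Then $y(I)\ge3$, so $I$ contains an inner request $e$. By (5), $p(I)\ge3+d(e)+r(e)\ge6$, as required.

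Finally, let $B$ be a chain. If it has no single, then $p(B)\ge y(B)\ge-4$. If it has $j\ge1$ singles, then these and the $j-1$ gaps between them have total charge at least $-6$, by (7). It remains to show that the part $I$ before the first single has $p(I)\ge0$. The part after the last single is symmetric.

This is clear if $y(I)\ge0$. Otherwise, (6) applied to $I$ together with the first single shows that $y(I)=-1$ and that $d=0$ on $I$. If $I$ contains an inner request, then $r(I)\ge3$ by (5). If $I$ contains only ends, then one of them has $y=-1$ and is special, so $r(I)\ge1$. In both cases $p(I)\ge0$. ■

**Bounding the cost of DISCOUNT.** It remains to sum the two bounds and account for the unstable components.

**Theorem 5** *Suppose that (P1) and (P2) hold, and fix $0<\varepsilon\le1$. Then DISCOUNT returns, in polynomial time, a solution with at least $(\frac35-\varepsilon)\sigma^*$ joints. Its cost is at most*

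$$
\mathrm{OPT}+\left(\tfrac25+\varepsilon\right)m\le\left(\tfrac75+\varepsilon\right)\mathrm{OPT}.
$$

*In particular, this holds for the arc version on arbitrary networks.*

**Proof.** By Lemma 2, each of $\mathcal A$ and $\mathcal O$ has at most $u=\sigma(\mathcal A)/(2L^2)$ unstable components. Every component $C$ of either solution satisfies $0\le p(C)+6|C|\le14L$ and $0\le\sigma(C)\le L$. Summing Lemmas 3 and 4 therefore gives

$$
6\sigma(\mathcal O)-6Lu\ \le\ p(E)+6m\ \le\ 10\sigma(\mathcal A)+14Lu.
$$

Thus $6\sigma(\mathcal O)\le10(1+1/L)\sigma(\mathcal A)$. By (1),

$$
\sigma(\mathcal A)\ge\frac35\cdot\frac{1-2/L}{1+1/L}\,\sigma^*\ge\frac35\left(1-\frac3L\right)\sigma^*\ge\left(\frac35-\varepsilon\right)\sigma^*.
$$

The cost of $\mathcal A$ is $\mathrm{OPT}+\sigma^*-\sigma(\mathcal A)$, and $\sigma^*\le m\le\mathrm{OPT}$. ■

### 2.3 A tight example

One may replace the prices $3$ and $4$ by other numbers $\alpha$ and $\beta$. We consider the range $\alpha\le\beta\le2\alpha$, in which a lone request is not penalized and joining two chains never raises the price. No choice in this range makes all local optima better than $\frac75$.

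**Theorem 6** *Let $0<\alpha\le\beta\le2\alpha$. Give a chain of one request the price $\alpha$, a longer chain the price $\beta$, and a cycle the price $0$. For every $t\ge2$, there is an instance of the arc version with a solution of cost exactly $\frac75\mathrm{OPT}$ whose price cannot be decreased by a move of at most $t$ requests.*

**Proof.** Let $K>\max\{t,4\}$ be a multiple of $3$. Consider a table with rows $0,\dots,4$ and columns indexed by $\mathbb Z_K$. In column $i$, call the cell in row $i\bmod3$ a single. Name the other two cells of rows $0,1,2$ as $c_i^2,c_i^3$, and the cells of rows $3,4$ as $c_i^1,c_i^4$. We partition the cells in two ways. The first partition consists of the $K$ singles and the $K$ quadruples $(c_i^1,c_{i+1}^2,c_{i+2}^3,c_{i+3}^4)$. The second consists of the five rows.

Free groups are residually finite. Hence there is a finite group $\Gamma$ with elements $\gamma_c$, one for each cell, such that no nonempty reduced word of length at most $t$ in these elements equals the identity. Define a bipartite graph $H$ as follows. For each cell $c$, lying in the part $P$ of the first partition and in the row $Q$, and for each $\gamma\in\Gamma$, add an edge between the vertices $(P,\gamma)$ and $(Q,\gamma\gamma_c)$. The edges at a vertex correspond bijectively to the cells of its part or row. By the choice of $\Gamma$, the graph $H$ is simple and has no cycle of length at most $t$.

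The requests are the edges of $H$. The network has nodes $v_i$ for $i\in\mathbb Z_K$, and a request from column $i$ has endpoints $v_{i-1}$ and $v_i$. For every two requests with no common vertex in $H$, add a link between two new nodes. Route each request through all the links added for it, using private paths to connect these links to each other and to its endpoints. Two routes are then link-disjoint exactly when the requests have a common vertex in $H$.

The vertices $(Q,\gamma)$ define a solution $\mathcal O$ consisting of cycles, so $\mathrm{OPT}=m$. The vertices $(P,\gamma)$ define a solution $\mathcal A$ with $m/5$ singles and $m/5$ chains of four requests. Its cost is $7m/5$. Pairwise adjacent edges of a simple bipartite graph have a common vertex. Therefore every valid component is an interval of a component of $\mathcal A$ or of $\mathcal O$.

Define $F$ and $G$ as before, with the new prices. Since $K>t$, a move inserts only chains. Let $X$ be the union of the inserted chains that are not intervals of components of $\mathcal A$. Joining adjacent intervals does not raise the price, so the move changes the price by at least $G(X)+F(X)$. We show that this is nonnegative, using the following values.

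| request | $y$ | $z$ | $d=y+z$ |
|---|---|---|---|
| single | $-\alpha$ | $\alpha$ | $0$ |
| end | $0$ | $\alpha$ | $\alpha$ |
| inner | $\alpha$ | $\beta-\alpha$ | $\beta$ |

Inequality (3) holds with equality for a single. For a chain of four requests, the values of $G(S)+z(S)$ are as follows, up to reversal:

- $\alpha$ for $S=\{1\}$;
- $\beta$ for $S=\{2\}$, $\{1,2\}$, $\{2,3\}$, $\{1,2,3\}$ and $\{1,2,3,4\}$;
- $2\alpha$ for $S=\{1,4\}$, $\{2,4\}$ and $\{1,2,4\}$.

Thus (3) holds for every component of $\mathcal A$.

A cycle of $\mathcal O$ either consists of ends, or repeats the pattern single, inner, inner. A proper interval $W$ with at least two requests therefore has $y(W)\ge0$, and so $F(W)+y(W)\ge\beta$. For one request we have $\alpha+y(e)\ge d(e)$. Summing over maximal intervals, we obtain (4) for every proper subset of a cycle of $\mathcal O$.

Finally, $X$ is a forest in $H$, so its edges can be assigned to distinct endpoints. At each vertex of this forest, apply (3) or (4) to the set of incident edges of $X$. Take $e$ to be the assigned edge if there is one, and use $d\ge0$ otherwise. The sum of these inequalities is $G(X)+F(X)+d(X)\ge d(X)$, as required. ■

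When $L\ge4$, DISCOUNT can reach this solution by creating its chains of four requests one at a time. So the constants $\frac35$ and $\frac75$ of Theorem 5 are tight for the algorithm.

## 3 The chord version

In this version, a component is valid if its requests *can be given* pairwise link-disjoint routes. Different components receive different wavelengths, so they can be routed independently. A solution is again a partition $\mathcal A$ of $E$ into valid components, and its cost is $2m-\sigma(\mathcal A)$.

We use the following result of Robertson and Seymour [15], in its edge-disjoint form.

**Lemma 7** *For every fixed $\ell$, there is a polynomial-time algorithm that, given an undirected graph and $\ell$ pairs of vertices, finds pairwise edge-disjoint paths connecting the pairs or reports that none exist.*

**Theorem 8** *For every fixed $0<\varepsilon\le1$, the chord version on arbitrary undirected networks has a deterministic polynomial-time algorithm whose cost is at most $\mathrm{OPT}+(\frac25+\varepsilon)m\le(\frac75+\varepsilon)\mathrm{OPT}$.*

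**Proof.** We may assume that the endpoints of every request are connected, since otherwise the instance is infeasible. A link-disjoint routing of a component restricts to each of its intervals, so (P1) holds. Lemma 7 gives (P2). Apply Theorem 5, and then use Lemma 7 to route each component of the output, which has at most $L$ requests. ■

Theorem 5 covers further variants in the same way. For example, each request may come with an explicit nonempty list of permitted routes. One may also impose an upper bound, of at least two, on the number of ADMs per wavelength. Neither restriction affects (P1) or (P2).

## 4 Conclusion

We showed that the ratio $\frac75+\varepsilon$ needs no property of the ring. It suffices that intervals of valid components are valid and that short components can be recognized. The exponent of our running time grows rapidly with $\frac1\varepsilon$, and we did not try to optimize it. By Theorem 6, a better ratio cannot be obtained merely by changing the discount within the range considered there. It remains open whether prices that distinguish more chain lengths can reach the ring ratio $\frac{47}{34}$ of [8] on every network.
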